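\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\one{{\mathbf{1}}}
\def\cS{{\cal S}}
\def\cB{{\cal B}}
\def\cV{{\cal V}}
\def\Conv{\hbox{\rm Conv}}
\def\la{\langle}
\def\ra{\rangle}
\def\qed{\ \hfill$\square$\par\smallskip}

\title{The price of constant depth: near-tight bounds for decision rules in multistage robust linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine, up to a polylogarithmic factor, the worst-case conservatism of Constant Depth Decision Rules (CDDRs). We consider $N$-stage systems of linear constraints with uncertain right-hand sides. The disturbances run through a product of finite sets, the right-hand sides are additive with memory $\mu$, and the system has {\em width} (state dimension) at most $r$. We show that if some nonanticipative policy is feasible on all trajectories, then a CDDR of depth $\nu\geq\mu$ is feasible once the uncertainty is shrunk, towards a suitable center, by the factor
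$$
O(1)\,\gamma\, r\ln^6(3rN),\qquad \gamma=\max\left\{1,\left\lfloor\frac{\mu-1}{\nu-\mu+1}\right\rfloor\right\}.
$$
The factor does not depend on the numbers of variables, constraints and scenarios, and no recourse, stability or symmetry assumption is needed. For $N\geq 2r\nu$, no factor smaller than $1+\gamma r$ is valid for all systems. Thus, up to logarithms, the worst-case loss is $\mu r$ at depth $\mu$, drops to $r$ at depth $3\mu/2$, and does not decrease further.
\par
We deduce approximation ratios for two classes of problems with worst-case cost. We also show that for affine right-hand sides and stagewise polytopic disturbances of dimension $k$, the corresponding factor for affine rules is $r+k$ up to logarithms.
\end{abstract}

\section{Introduction}
Multistage optimization under uncertainty is usually made tractable in one of two ways. The first is to approximate the Bellman functions, as in Stochastic Dual Dynamic Programming. The complexity bounds for this method \cite{lan,lec1} require regularity of the Bellman functions and are exponential in the state dimension. The second is to restrict the policies to a parametric family, such as affine rules \cite{aarc,book}. This yields a problem of polynomial size, but it is hard to say how much has been lost.

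Affine rules are known to be optimal in special situations, e.g., for certain scalar systems \cite{bip} and under lattice and supermodularity assumptions \cite{iss}. For two-stage problems, their universal exactness is characterized in \cite{lec2}, and approximation ratios for covering constraints are given in \cite{bg,eg}. Less is known for many stages. The bounds of \cite{bgs} are in terms of the symmetry of the uncertainty sets. In \cite{tws}, piecewise affine rules for covering problems are shown to have a ratio of order of the square root of the total number of uncertain parameters. That result allows for general uncertainty sets, but the ratio grows as $\sqrt N$ with the number $N$ of stages.

Guigues, Juditsky and Nemirovski \cite{gjn} introduced {\em Constant Depth Decision Rules} (CDDRs), in which a decision is a sum of arbitrary functions of $\nu$ consecutive disturbances. They showed that when the right-hand sides have the same structure with memory $\mu\leq\nu$, feasible CDDRs are described by a linear program whose size is polynomial for fixed $\nu$ and exponential in $\nu$. Their evidence on the quality of the rules is numerical. This leaves two questions: how conservative are CDDRs, and how much depth is worth paying for?

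In this paper, we answer both questions, up to logarithmic factors, for robust feasibility. As is customary in Robust Optimization \cite{book}, we measure conservatism by the factor by which the uncertainty has to be shrunk. Our contributions are as follows.
\begin{itemize}
\item For systems of width $r$ this factor is at most $O(1)\gamma r\ln^6(3rN)$, with $\gamma$ as in the abstract (Theorem \ref{th:up}). The constraints are arbitrary time-varying linear inequalities with certain matrices, and may include budgets cumulated over the horizon.
\item For $N\geq2r\nu$ the factor can be as large as $1+\gamma r$ (Theorem \ref{th:low}). Hence the natural choice $\nu=\mu$ can cost a factor of order $\mu$ even when $r=1$. A depth larger by one half removes this loss, up to logarithms.
\item For affine rules, affine right-hand sides and stagewise polytopic disturbances in $\bR^k$, the factor is $r+k$ up to logarithms (Theorem \ref{th:aff}).
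\end{itemize}
We are not aware of a published bound for general multistage linear constraints which is nearly linear in the state dimension and polylogarithmic in the horizon.

The proof restarts a feasible policy at regular intervals from well chosen reference histories and corrects the resulting jumps of the state linearly. Both steps are governed by a Gaussian martingale of Lagrange multipliers. Several ingredients are borrowed. Multipliers which depend linearly on a noise are used to bound the suboptimality of decision rules in \cite{kwg}. Pairing Gaussian vectors in a normed space and in its dual is the method of Figiel and Tomczak-Jaegermann \cite{ft}, which we use with Pisier's $K$-convexity estimate \cite{pisier}. The determinant count in Lemma \ref{lem:sample} is of the kind used in online row sampling \cite{cmp}, and the dyadic splitting of time is classical.

Section \ref{sec:discr} deals with discrete uncertainty and contains the main proofs. Section \ref{sec:poly} treats affine rules under polytopic uncertainty. In Section \ref{sec:appl} we apply the results to hydro-thermal planning and discuss their limits.

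\section{Conservatism of fixed memory rules under discrete uncertainty}\label{sec:discr}
\subsection{The problem}
We work in the model of \cite{gjn}. At stage $t=1,...,N$ a disturbance $\xi_t$ is observed and a decision $x_t\in\bR^{n_t}$ is made. A {\sl policy} is a collection of functions $x_t(\xi)$ of $\xi=(\xi_1,...,\xi_N)$, with $x_t$ depending only on $\xi_1,...,\xi_t$. We write $\xi_{p:q}=(\xi_p,...,\xi_q)$, and $O(1)$ stands for positive absolute constants. We assume that
\begin{enumerate}
\item[{\bf A.1.}] $\xi$ runs through $D^N=D_1\times...\times D_N$, where $D_t=\{1,...,d_t\}$.
\item[{\bf A.2.}] A policy is {\sl feasible} if
\begin{equation}\label{sys}
Ax(\xi):=\sum_{\tau=1}^NA_\tau x_\tau(\xi)\leq b(\xi)\in\bR^M\quad\forall\xi\in D^N.
\end{equation}
Each of the $M$ rows belongs to a stage, and $A_\tau$ vanishes in the rows of stages preceding $\tau$.
\item[{\bf A.3.}] The right-hand side is additive with memory $\mu$: $b(\xi)=\sum_{\tau=1}^N\beta_\tau(\xi)$, where $\beta_\tau(\xi)$ depends only on $\xi_{\tau-\mu+1:\tau}$ and vanishes in the rows of stages preceding $\tau$.
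\end{enumerate}
A stage may have no rows or no decisions. We treat all integers outside $1,...,N$ as {\sl empty} stages, with no rows, no decisions, and $D_t=\{1\}$. System (\ref{sys}) is {\sl solvable} if it has a feasible policy. A {\sl CDDR of depth $\nu$} is a policy of the form
$$
x_t(\xi)=\sum_{\tau=1}^tu^t_\tau(\xi_{\tau-\nu+1:\tau})
$$
with arbitrary functions $u^t_\tau$. Let $\Pi_t$ be the coordinate projector of $\bR^M$ onto the rows of stages $t+1,t+2,...$.

\begin{definition}
Let $S_t\subset\bR^M$ be spanned by the columns of $\Pi_tA_\tau$ and the vectors $\Pi_t[\beta_\tau(\xi)-\beta_\tau(\xi')]$, where $\tau\leq t$ and $\xi,\xi'\in D^N$. The {\sl width} of the system is $\max_t\dim S_t$.
\end{definition}
For instance, let the constraints of stage $t$ be
$$
A^{tt}x_t+A^{t,t-1}x_{t-1}\leq b_t(\xi_{t-\mu+1:t}).
$$
Then the width is at most the largest rank of $A^{t,t-1}$, and hence at most the number of state variables, however complicated the functions $b_t$ are. A constraint on the total cost increases the width by at most one. Our last assumption is
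\begin{enumerate}
\item[{\bf A.4.}] The width is at most $r$, where $r$ is a positive integer.
\end{enumerate}

Let $\cB=\Conv\{b(\xi):\xi\in D^N\}$. The system {\sl shrunk by the factor $1/\rho\geq1$ towards the center $\bar b\in\cB$} is
\begin{equation}\label{shrunk}
Ax(\xi)\leq(1-\rho)\bar b+\rho\, b(\xi)\quad\forall\xi\in D^N.
\end{equation}
From now on we fix a depth $\nu\geq\mu$ and set
$$
L=\nu-\mu+1,\qquad\gamma=\max\{1,\lfloor(\mu-1)/L\rfloor\},\qquad\ell=\ln(3rN).
$$

\begin{theorem}\label{th:up}
Let $\Theta=C\gamma r\ell^6$, where $C$ is a large enough absolute constant. If a system satisfying {\bf A.1-4} is solvable, then there exist $\bar b\in\cB$ and a CDDR $\widehat x$ of depth $\nu$ such that
\begin{equation}\label{main}
A\widehat x(\xi)\leq b(\xi)+\Theta\bar b\quad\forall\xi\in D^N.
\end{equation}
Equivalently, $\widehat x/(1+\Theta)$ satisfies {\rm(\ref{shrunk})} with $1/\rho=1+\Theta$.
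\end{theorem}

\begin{theorem}\label{th:low}
For all $r\geq1$, $\nu\geq\mu\geq1$ and $N\geq2r\nu$ there is a solvable system satisfying {\bf A.1-4} with the following property. If a CDDR of depth $\nu$ satisfies {\rm(\ref{shrunk})} for some $\bar b\in\cB$, then $1/\rho\geq1+\gamma r$.
\end{theorem}

The best $\rho$ is computable together with its center and its rule. Indeed, the vectors $(1-\rho)\bar b$ are exactly the sums $\sum_{\tau,\eta}\pi_\tau(\eta)\beta_\tau(\eta)$, where $\pi_\tau$ are nonnegative measures of mass $1-\rho$ on the values $\eta$ of $\xi_{\tau-\mu+1:\tau}$, and consecutive measures have equal marginals on their common coordinates. Treating $\pi_\tau$ and $\rho$ as additional variables in \cite[Sections 2.2--2.3]{gjn}, we get a linear program with $O(1)(m+n)N^2d^\nu$ variables and constraints. Here $m,n,d$ bound the numbers of rows, decisions and scenarios per stage. If its optimal value is less than $1/(1+\Theta)$, then {\sl no policy whatsoever} is feasible for (\ref{sys}).

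\subsection{Processing the problem: Gaussian multipliers}\label{sec:gauss}
\paragraph{Preliminaries.} We use three facts on a standard Gaussian vector $g$ in a Euclidean space and seminorms $q,q_i$ on this space.
\begin{enumerate}
\item[{\bf G.1.}] $\bE q(Pg)\leq\bE q(g)$ for every orthoprojector $P$ (Jensen's inequality).
\item[{\bf G.2.}] $\bE q^2(g)\leq O(1)[\bE q(g)]^2$, and $\bE\max_{i\leq j}q_i(g)\leq O(1)\sqrt{\ln(j+1)}\max_{i\leq j}\bE q_i(g)$. Both follow from Gaussian concentration, since the Lipschitz constant of $q$ is at most $\sqrt{\pi/2}\,\bE q(g)$.
\item[{\bf G.3.}] (Pisier, see \cite[Chapter 2]{pisier}.) Let $|\cdot|$ be a seminorm on a finite-dimensional space whose kernel has codimension at most $j$. Let $f$ be a bounded Borel function with values in this space and $|f|\leq1$, and let $W=\bE[f(g)g^T]$. Then $\bE|Wg|\leq O(1)\ln(j+1)$.
\end{enumerate}
Whenever we select an optimal solution of a convex problem, we take the one of least Euclidean norm, so that all selections are Borel.

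Let $Y_t$ be the span of the columns of $A_\tau$, $\tau>t$, and let
$$
Z_t=\{\lambda\in\bR^M:\ \lambda=\Pi_t\lambda,\ \lambda\perp Y_t\},\qquad\cS=\sum_tS_t.
$$
Thus $Y_t$ consists of the effects of future decisions, and $Z_t$ of the multipliers which annihilate them. For $t\leq t'$ we have $\Pi_{t'}Z_t\subset Z_{t'}$ and $\Pi_{t'}S_t\subset S_{t'}$. Therefore $\Pi_t\cS\subset\cS$ for all $t$. Also, $\dim\cS\leq rN$. For $y=\Pi_ty$ and $\lambda\in Z_t$ we put
$$
\|y\|_{(t)}=\min_{y'\in Y_t}\|y+y'\|_1,\qquad
|\lambda|_t=\min\{\|\lambda'\|_\infty:\ \lambda'\in Z_t,\ \lambda'-\lambda\perp\cS\}.
$$
These seminorms satisfy
\begin{equation}\label{mono}
|\la\lambda,y\ra|\leq|\lambda|_t\|y\|_{(t)}\ \ (y\in\Pi_t\cS),\qquad|\Pi_{t'}\lambda|_{t'}\leq|\lambda|_t\ \ (t'\geq t).
\end{equation}
The kernel of $|\cdot|_t$ has codimension at most $rN$. So {\bf G.3} holds for $|\cdot|_t$ with right-hand side $K=O(1)\ell$. This is what keeps $M$ out of our bounds.

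The goal of this section is the following statement.
\begin{proposition}\label{pr:mult}
There exist independent centered Gaussian vectors $G_t\in Z_t$, $0\leq t\leq N$, and random vectors $z_t=\Pi_tz_t$ such that, setting $\Gamma_t=\Pi_t\sum_{0\leq\tau\leq t}G_\tau\in Z_t$, we have
\begin{equation}\label{mult}
\bE\max_t|\Gamma_t|_t\leq1,\qquad\left[\bE\|z_t\|_1^2\right]^{1/2}\leq O(1)r\ell^6,
\end{equation}
\begin{equation}\label{repr}
\bE[\la\Gamma_t,e\ra z_t]\in e+Y_t\quad\forall e\in S_t.
\end{equation}
\end{proposition}
We need two lemmas. The first allows us to replace the tail of a multiplier.

\begin{lemma}\label{lem:splice}
Let $t\leq c$, $\lambda\in Z_t$, $v\in Z_c$ and $\lambda-v\perp S_c$. Then $\widetilde\lambda=(I-\Pi_c)\lambda+v$ belongs to $Z_t$, $\widetilde\lambda-\lambda\perp S_t$, and $|\widetilde\lambda|_t\leq|\lambda|_t+\|v\|_\infty$.
\end{lemma}
{\bf Proof.} The vector $\widetilde\lambda-\lambda=v-\Pi_c\lambda$ belongs to $Z_c$ and is orthogonal to $S_c$. Hence it is orthogonal to $S_t$ and to the columns of all $A_\tau$, which gives the first two claims. Now apply the same construction to the minimizer $\lambda'$ in the definition of $|\lambda|_t$. The resulting vector belongs to $Z_t$ and has uniform norm at most $|\lambda|_t+\|v\|_\infty$. It differs from $\widetilde\lambda$ by $(I-\Pi_c)(\lambda'-\lambda)$, which is orthogonal to $\cS$.\qed

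The second lemma provides a growing stock of multipliers which reproduces, on a fixed subspace, every multiplier available at the current time.

\begin{lemma}\label{lem:sample}
Let $J\subset\{0,...,N\}$ be a segment with last point $c$, and let $F\subset\Pi_c\cS$ be a subspace with $\dim F\leq2r$. There exist Euclidean spaces $H_t$, increasing with $t\in J$, and linear maps $U,V:H_c\to\bR^M$ and $w_t:Z_t\to H_t$ with the following properties. For $t\in J$ and $g$ standard Gaussian in $H_t$,
\begin{enumerate}
\item[{\rm(a)}] $\Pi_tUH_t\subset Z_t$, $\ VH_c\subset Z_c$, $\ \bE|\Pi_tUg|_t\leq1$, $\ \bE\|Vg\|_\infty\leq1/N$;
\item[{\rm(b)}] $(U+V)w_t(\lambda)-\lambda\perp F$ for all $\lambda\in Z_t$;
\item[{\rm(c)}] $\bE\max\{\la w_t(\lambda),g\ra:\lambda\in Z_t,\ \|\lambda\|_\infty\leq1\}\leq O(1)r\ell^3$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Let $k\leq2r$ be the dimension of $F/(F\cap Y_c)$; the case $k=0$ is trivial. By Auerbach's lemma and the Hahn--Banach theorem there are $y_1,...,y_k\in F$ and $\phi_1,...,\phi_k\in Z_c$ with
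$$
\|y_i\|_{(c)}=\|\phi_i\|_\infty=1,\qquad\la\phi_i,y_j\ra=\delta_{ij}.
$$
Put $R\lambda=(\la\lambda,y_i\ra)_{i\leq k}$. A vector $\lambda\perp Y_c$ with $R\lambda=0$ is orthogonal to $F$. Let
$$
\epsilon=\frac1{2rN},\qquad\chi=\sum_{i=1}^k\frac1i,\qquad\bar n=k\log_2(8/\epsilon^2),\qquad Q=K\chi\bar n\leq O(1)r\ell^3.
$$

We build $U$ and $V$ by appending columns, starting with the $k$-column matrices $U=0$ and $V=\epsilon[\phi_1,...,\phi_k]$. At any moment let $B=R(U+V)$ and $\Sigma=BB^T$, so that initially $\Sigma=\epsilon^2I$. We go through $t\in J$ in increasing order. At time $t$ let
$$
\psi=\bE\max\{\la R\lambda,\Sigma^{-1/2}g\ra:\ \lambda\in Z_t,\ \|\lambda\|_\infty\leq1\},
$$
with $g$ standard Gaussian in $\bR^k$. As long as $\psi>Q$, we repeat the following step.

Let $\lambda(g)$ be the maximizer and $W=\bE[\lambda(g)g^T]$. The columns of $W$ are in $Z_t$, and $\bE|Wg|_t\leq K$ by {\bf G.3}. The trace of $\Sigma^{-1/2}RW$ equals $\psi$, so its singular values $\theta_1\geq...\geq\theta_k$ sum to more than $Q$. Hence $j\theta_j\geq Q/\chi$ for some $j$. We append $W/\theta_j$ to $U$ and $k$ zero columns to $V$. This multiplies $\det\Sigma$ by $\prod_i(1+\theta_i^2/\theta_j^2)\geq2^j$. It increases $\bE|\Pi_tUg|_t$ by at most $K/\theta_j\leq j/\bar n$.

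Let $n'$ be the sum of the numbers $j$ over the steps made so far. By (\ref{mono}), at every moment
$$
\bE|\Pi_tUg|_t\leq n'/\bar n,\qquad\det\Sigma\geq2^{n'}\epsilon^{2k}.
$$
We claim that $n'\leq\bar n$. At the first violation we would have $n'\leq\bar n+k\leq2\bar n$. Since $\|y_i\|_{(t)}\leq\|y_i\|_{(c)}=1$, this gives $\bE|\la Ug,y_i\ra|\leq2$, whence $\Sigma_{ii}\leq\epsilon^2+2\pi<8$. Then $\det\Sigma\leq8^k$, that is, $n'\leq\bar n$, a contradiction. In particular, the process terminates.

Let $H_t$ be the coordinate space of the columns present when we leave time $t$. With $B,\Sigma$ taken at this moment, put $w_t(\lambda)=B^T\Sigma^{-1}R\lambda$. Property (a) has been verified, apart from the obvious bound $\bE\|Vg\|_\infty\leq k\epsilon$. Property (b) holds because $Bw_t(\lambda)=R\lambda$, and $\lambda$ and all columns of $U,V$ are orthogonal to $Y_c$. The left-hand side of (c) equals $\psi\leq Q$, because $\Sigma^{-1}Bg$ has covariance $\Sigma^{-1}$.\qed

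\noindent{\bf Proof of Proposition \ref{pr:mult}.} Adding empty stages, we may assume that $N=2^p-1$, where $p\leq O(1)\ell$.

{\bf 1.} Consider the binary tree of dyadic segments of $\{0,...,N\}$. Let $c(J)$ be the last point of a segment $J$, and $J^+$ its parent. To each of the $2N$ segments other than the root we apply Lemma \ref{lem:sample} with $F=S_{c(J)}+S_{c(J^+)}$. This gives $H_{J,t},U_J,V_J,w_{J,t}$. When $J$ is a single point, we replace $(U_J,V_J)$ with $(U_J+V_J,0)$; the lemma remains valid with 2 in place of 1 in (a). For the root we take $H_{J,t}=\{0\}$; note that $S_N=\{0\}$.

Fix $J$ other than the root and let $c=c(J^+)$. For $t\in J$ let $E_{J,t}$ be the space of pairs $(w,w^+)\in H_{J,t}\oplus H_{J^+,t}$ such that
$$
(U_J+V_J)w-(U_{J^+}+V_{J^+})w^+\perp S_c.
$$
We set $E_{J,t}=\{0\}$ for $t$ preceding $J$, and $E_{J,t}=E_{J,c(J)}$ for $t>c(J)$. These spaces increase with $t$. Let
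$$
T_J(w,w^+)=(I-\Pi_c)(U_Jw-U_{J^+}w^+)-\Pi_c(V_Jw-V_{J^+}w^+).
$$
For $t\in J$ and $(w,w^+)\in E_{J,t}$, Lemma \ref{lem:splice} shows that $\Pi_tT_J(w,w^+)\in Z_t$ and
\begin{equation}\label{tel}
T_J(w,w^+)-(U_Jw-U_{J^+}w^+)\perp S_t,
\end{equation}
\begin{equation}\label{nrm}
|\Pi_tT_J(w,w^+)|_t\leq|\Pi_tU_Jw|_t+|\Pi_tU_{J^+}w^+|_t+\|V_Jw\|_\infty+\|V_{J^+}w^+\|_\infty.
\end{equation}

{\bf 2.} Let $g_J$ be independent standard Gaussian vectors in $H_{J,c(J)}\oplus H_{J^+,c(J)}$, let $P_{J,t}$ be the orthoprojector onto $E_{J,t}$, and let
$$
\Gamma_t=\sum_J\Pi_tT_JP_{J,t}g_J,\qquad G_t=\sum_J\Pi_tT_J(P_{J,t}-P_{J,t-1})g_J.
$$
The vectors $G_t\in Z_t$ are independent, and $\Gamma_t=\Pi_t\sum_{\tau\leq t}G_\tau$.

Consider the expected seminorm $|\cdot|_t$ of the $J$-th term of $\Gamma_t$. It is zero for $t$ preceding $J$. For $t\in J$ it is at most 5, by (\ref{nrm}), {\bf G.1} and Lemma \ref{lem:sample}(a). By (\ref{mono}) it remains at most 5 afterwards. For $t\geq c(J^+)$ only the terms with $V$ survive, and it is at most $2/N$. At most $2p$ segments satisfy $t\in J^+$, so $\bE|\Gamma_t|_t\leq10p+4$. By {\bf G.2},
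$$
\bE\max_t|\Gamma_t|_t\leq O(1)\ell^{3/2}.
$$

{\bf 3.} Fix $t$, and let $\{t\}=J_0\subset...\subset J_p$ be the segments containing it. For $\lambda\in Z_t$ put $w_i=w_{J_i,t}(\lambda)$. By Lemma \ref{lem:sample}(b) we have $(w_i,w_{i+1})\in E_{J_i,t}$. Consider the random linear form on $Z_t$
$$
\Phi(\lambda)=\sum_{i=0}^{p-1}\la(w_i,w_{i+1}),g_{J_i}\ra.
$$
For $e\in S_t$, using (\ref{tel}) and telescoping, we get
$$
\bE[\la\Gamma_t,e\ra\Phi(\lambda)]=\sum_{i=0}^{p-1}\la T_{J_i}(w_i,w_{i+1}),e\ra=\la U_{J_0}w_0,e\ra=\la\lambda,e\ra.
$$
By the Hahn--Banach theorem, $\Phi(\lambda)=\la\lambda,z_t\ra$, where $z_t=\Pi_tz_t$ and $\|z_t\|_1$ is the norm of $\Phi$ on $(Z_t,\|\cdot\|_\infty)$. The last display says that $\bE[\la\Gamma_t,e\ra z_t]-e$ is orthogonal to $Z_t$, which is (\ref{repr}).

The norm of $\Phi$ is a seminorm of the Gaussian vector $(g_J)$. By Lemma \ref{lem:sample}(c) and {\bf G.2}, $[\bE\|z_t\|_1^2]^{1/2}\leq O(1)r\ell^4$. It remains to divide all $G_t$, and multiply all $z_t$, by the same factor $O(1)\ell^{3/2}$.\qed

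\subsection{Processing the problem: building the rule}\label{sec:rule}
Fix a feasible policy $x$, and let
$$
s(\xi)=b(\xi)-Ax(\xi)\geq0,\qquad\Lambda=\max_\xi\|s(\xi)\|_1.
$$
Theorem \ref{th:up} is an easy consequence of the following fact.
\begin{proposition}\label{pr:rule}
There exist a CDDR $\widetilde x$ of depth $\nu$ and a vector $v\geq0$ such that $A\widetilde x(\xi)-b(\xi)\leq v$ for all $\xi$, and $\|v\|_1\leq\Theta\Lambda$.
\end{proposition}

\paragraph{Preliminaries.} Let $\one=(1,...,1)\in D^N$. Define the {\sl state}
$$
y_t(\xi)=\Pi_t\sum_{\tau\leq t}q_\tau(\xi)\in S_t,\qquad q_\tau(\xi)=A_\tau[x_\tau(\xi)-x_\tau(\one)]-[\beta_\tau(\xi)-\beta_\tau(\one)].
$$
For an interval of stages $I=(a,c]$, let $s_I(\xi)=(\Pi_a-\Pi_c)s(\xi)$. Both $y_c(\xi)$ and $s_I(\xi)$ depend only on the disturbances up to stage $c$. From the definitions,
\begin{equation}\label{bal}
\sum_{\tau\in I}q_\tau(\xi)=y_c(\xi)-y_a(\xi)-s_I(\xi)+s_I(\one).
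\end{equation}
Setting $f_I(\xi)=-s_I(\one)-\sum_{\tau\in I}[\beta_\tau(\xi)-\beta_\tau(\one)]$, we conclude that $y_c-y_a-s_I-f_I\in Y_a$.

Take $\Gamma_t$ from Proposition \ref{pr:mult}, with $\Gamma_t=0$ for $t\notin[0,N]$. Let $\lambda_t\in Z_t$ be the minimizer in the definition of $|\Gamma_t|_t$. It is an odd function of $\Gamma_t$, and $\bE\max_t\|\lambda_t\|_\infty\leq1$. Since $\lambda_a-\Gamma_a\perp\cS$ and $\lambda_a\perp Y_a$,
\begin{equation}\label{dual}
\la\Gamma_a,y_c(\xi)-y_a(\xi)\ra=\la\lambda_a,s_I(\xi)+f_I(\xi)\ra.
\end{equation}
For a finite family of vectors $e(\eta)\in S_t$ put
$$
\omega_t(e)=\bE\max_\eta\la\Gamma_t,e(\eta)\ra\geq0.
$$
This quantity does not change when the family is translated.

Call a finite sequence of consecutive disturbances {\sl quiet} if its last $\mu-1$ terms are equal to 1. Let $I=(a,c]$ contain at least $\mu$ stages. We let $h$ run through the quiet histories up to stage $a$, and $\eta$ through the quiet sequences indexed by $I$. Then $(h,\eta)$ is a quiet history up to stage $c$, and by {\bf A.3} the vector $f_I(h,\eta)=f_I(\eta)$ does not depend on $h$. Put
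$$
\sigma_I(h)=\max_\eta\|s_I(h,\eta)\|_1,\qquad\varphi_I=\min_h\left[\sigma_I(h)+\omega_c(y_c(h,\cdot))\right].
$$
Note that $\varphi_I=0$ when $I$ does not meet $[1,N]$.

\begin{lemma}\label{lem:adv}
For every partition of the integers into finite intervals $I$ of at least $\mu$ stages, $\sum_I\varphi_I\leq14\Lambda$.
\end{lemma}
{\bf Proof.} We build a random trajectory interval by interval. Suppose that at the start of $I=(a,c]$ we have a quiet history $h$ determined by $G_\tau$, $\tau\leq a$. The centered vector $G=\Gamma_c-\Pi_c\Gamma_a$ is independent of $(h,\lambda_a)$. We continue $h$ with the quiet $\eta$ which maximizes
$$
\la\lambda_a,f_I(\eta)\ra+\la G,y_c(h,\eta)\ra+\|s_I(h,\eta)\|_1,
$$
and denote by $\Delta_I$ the expected maximum. By (\ref{dual}), the maximized expression equals
$$
\la\Gamma_c,y_c\ra-\la\Gamma_a,y_a\ra-\la\lambda_a,s_I\ra+\|s_I\|_1.
$$
The state vanishes for $t\leq0$ and for $t\geq N$. Summing over $I$, we therefore get
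$$
\sum_I\Delta_I\leq(1+\bE\max_t\|\lambda_t\|_\infty)\Lambda\leq2\Lambda.
$$

It remains to prove that $\varphi_I\leq7\Delta_I$. Let $\alpha=\bE\max_\eta\la\lambda_a,f_I(\eta)\ra$, and for deterministic $h'$ let $\delta(h')=\bE\max_\eta\la G,y_c(h',\eta)\ra$. By the symmetry of $\lambda_a$, we have $\bE\la\lambda_a,f_I(\eta)\ra\geq-\alpha$ however $\eta$ is chosen. If $\eta$ depends only on $(h,\lambda_a)$, then $\bE\la G,y_c(h,\eta)\ra=0$. Comparing the optimal $\eta$ with the maximizers of each of the three terms, we obtain
$$
\Delta_I\geq\alpha,\qquad\Delta_I\geq\bE\delta(h)-\alpha,\qquad\Delta_I\geq\bE\sigma_I(h)-\alpha.
$$
On the other hand, (\ref{dual}) gives $\omega_c(y_c(h',\cdot))\leq\alpha+\sigma_I(h')+\delta(h')$ for every deterministic quiet $h'$. Averaging over the distribution of $h$,
$$
\varphi_I\leq\alpha+2\bE\sigma_I(h)+\bE\delta(h)\leq7\Delta_I.
$$
\qed

\noindent{\bf Proof of Proposition \ref{pr:rule}.}

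{\bf 1. Restarts.} Let $\kappa=\lceil(\mu-1)/L\rceil$. For integer $j$ define the nested intervals
$$
B_j=((j-1)L,jL]\ \subset\ \Omega_j=(jL-\nu,jL]\ \subset\ I_j=((j-1-\kappa)L,(j+\kappa)L].
$$
Let $\varphi_j=\varphi_{I_j}$, and let $h_j$ be a history attaining this minimum. The intervals $I_j$ with $j$ in a given residue class modulo $2\kappa+1$ partition the integers. Since $2\kappa+1\leq5\gamma$, Lemma \ref{lem:adv} gives
\begin{equation}\label{sumphi}
\sum_j\varphi_j\leq70\gamma\Lambda.
\end{equation}

For a trajectory $\xi$, let $\xi^{[j]}$ be equal to $h_j$ before $I_j$, to $\xi$ on $\Omega_j$, and to 1 elsewhere. Its restriction to $I_j$ is quiet, because $\kappa L\geq\mu-1$. For $\tau\in B_j$ we have $\beta_\tau(\xi^{[j]})=\beta_\tau(\xi)$, because $\nu=L+\mu-1$. Define
$$
x^\circ_\tau(\xi)=x_\tau(\one)+x_\tau(\xi^{[j]})-x_\tau(\one^{[j]}),\qquad\tau\in B_j.
$$
This decision depends only on $\xi_{jL-\nu+1:\tau}$, so $x^\circ$ is a CDDR of depth $\nu$. The jumps of the state at the restarts are
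$$
e_j(\xi)=y_{jL}(\xi^{[j]})-y_{jL}(\xi^{[j+1]})\in S_{jL},
$$
and $e_j$ depends only on the restriction of $\xi$ to $\Omega_j$. Applying (\ref{bal}) on each $B_j$ to $\xi^{[j]}$ and to $\one^{[j]}$, we get
$$
Ax^\circ(\xi)-b(\xi)=\sum_j[e_j(\xi)-e_j(\one)]+\sum_j\left[s_{B_j}(\one^{[j]})-s_{B_j}(\xi^{[j]})\right]-s(\one).
$$
The slacks are nonnegative. Hence, with $v^\circ=\sum_js_{B_j}(\one^{[j]})\geq0$,
\begin{equation}\label{resid}
Ax^\circ(\xi)-b(\xi)\leq v^\circ+\sum_j[e_j(\xi)-e_j(\one)],\qquad\|v^\circ\|_1\leq\sum_j\varphi_j.
\end{equation}

{\bf 2. Size of the jumps.} We claim that
\begin{equation}\label{jump}
\omega_{jL}(e_j)\leq\varphi_j+\varphi_{j+1}.
\end{equation}
Let $t=jL$, and let $t'=t+\kappa L$ and $t''=t'+L$ be the right ends of $I_j$ and $I_{j+1}$. It suffices to consider trajectories $\xi$ equal to 1 after stage $t$. Then $\xi'=\xi^{[j]}$ and $\xi''=\xi^{[j+1]}$ coincide from stage $t-\mu+2$ on, so $\beta_\tau(\xi')=\beta_\tau(\xi'')$ for $\tau>t$. Besides, $\beta_\tau(\xi'')=\beta_\tau(\one)$ for $\tau>t'$. Thus the vector
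$$
f=f_{(t,t'']}(\xi'')-f_{(t,t']}(\xi')
$$
does not depend on $\xi$. By (\ref{dual}),
$$
\la\Gamma_t,e_j(\xi)\ra=\la\Gamma_t,y_{t'}(\xi')\ra-\la\Gamma_t,y_{t''}(\xi'')\ra+\la\lambda_t,s_{(t,t'']}(\xi'')-s_{(t,t']}(\xi')\ra+\la\lambda_t,f\ra.
$$

Maximize each term over $\xi$ and take expectations. The last term contributes zero, and the third at most $\sigma_{I_j}(h_j)+\sigma_{I_{j+1}}(h_{j+1})$. The vector $\Gamma_{t'}$ is the sum of $\Pi_{t'}\Gamma_t$ and an independent centered vector. So by Jensen's inequality the first term contributes at most $\omega_{t'}(y_{t'}(h_j,\cdot))$. By the same argument and the symmetry of $\Gamma_t$, the second contributes at most $\omega_{t''}(y_{t''}(h_{j+1},\cdot))$. This proves (\ref{jump}).

{\bf 3. Corrections.} Let $0<t=jL<N$; for all other $j$ we have $e_j=0$. Put $\bar e_j(\xi)=e_j(\xi)-e_j(\one)$. By (\ref{repr}), there are linear maps $u^j_\tau:S_t\to\bR^{n_\tau}$, $\tau>t$, such that
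$$
\bar e_j(\xi)+\sum_{\tau>t}A_\tau u^j_\tau\bar e_j(\xi)=\bE[\la\Gamma_t,\bar e_j(\xi)\ra z_t]\leq v^j:=\bE\Big[\max_{\xi'}|\la\Gamma_t,\bar e_j(\xi')\ra|\;{\rm abs}(z_t)\Big],
$$
where ${\rm abs}$ is the entrywise absolute value. The family $\bar e_j$ contains 0, so
$$
\bE\max_{\xi'}|\la\Gamma_t,\bar e_j(\xi')\ra|\leq2\omega_t(e_j).
$$
By the Cauchy--Schwarz inequality, {\bf G.2}, (\ref{mult}) and (\ref{jump}),
$$
\|v^j\|_1\leq O(1)r\ell^6(\varphi_j+\varphi_{j+1}).
$$
Now set
$$
\widetilde x_\tau(\xi)=x^\circ_\tau(\xi)+\sum_{j:\,0<jL<\tau}u^j_\tau\bar e_j(\xi),\qquad v=v^\circ+\sum_jv^j.
$$
Since $\bar e_j$ depends only on $\xi_{jL-\nu+1:jL}$, this is a CDDR of depth $\nu$. By (\ref{resid}), $A\widetilde x(\xi)-b(\xi)\leq v$. By (\ref{sumphi}), $\|v\|_1\leq O(1)\gamma r\ell^6\Lambda$.\qed

\noindent{\bf Proof of Theorem \ref{th:up}.} Let $\cV$ be the set of all $v\geq0$ for which some CDDR $\widetilde x$ of depth $\nu$ satisfies $A\widetilde x(\xi)-b(\xi)\leq v$ for all $\xi$. It is a nonempty polyhedron, and $\cV+\bR^M_+=\cV$. We claim that $\cV$ meets $\Theta\,\Conv\{s(\xi):\xi\in D^N\}$.

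Otherwise there is a vector $a\geq0$ with
$$
\min_{v\in\cV}\la a,v\ra>\Theta\max_\xi\la a,s(\xi)\ra.
$$
Since $\cV\subset\bR_+^M$, we may increase $a$ slightly and assume that $a>0$. Multiply the $i$-th row of (\ref{sys}) by $a_i$, for every $i$. This changes neither the width nor the memory. Proposition \ref{pr:rule}, applied to the rescaled system, then contradicts the last inequality.

Thus there are a CDDR $\widetilde x$ of depth $\nu$ and a convex combination $(\bar b,\bar x)$ of the pairs $(b(\xi),x(\xi))$ such that
$$
A\widetilde x(\xi)-b(\xi)\leq\Theta(\bar b-A\bar x)\quad\forall\xi.
$$
The rule $\widehat x=\widetilde x+\Theta\bar x$ satisfies (\ref{main}).\qed

\subsection{Lower bounds}\label{sec:low}
Theorem \ref{th:low} rests on an elementary observation. For $k=2$ it is a form of the familiar failure of affine rules on a square, see \cite{lec2}.

\begin{lemma}\label{lem:cube}
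For $\varepsilon\in\{\pm1\}^k$ let $x_\varepsilon(\zeta)$ be affine functions of $\zeta\in\{\pm1\}^k$. Suppose that for some constants $\rho$, $\beta$, $\bar\zeta$ and all $\zeta$,
$$
x_\varepsilon(\zeta)\geq0,\qquad\sum_\varepsilon x_\varepsilon(\zeta)\leq\beta,\qquad\sum_\varepsilon x_\varepsilon(\zeta)\,\varepsilon=\rho\zeta+\bar\zeta.
$$
Then $\beta\geq k\rho$.
\end{lemma}
{\bf Proof.} Let $x_\varepsilon(\zeta)=a_\varepsilon+\sum_i u_{\varepsilon i}\zeta_i$. The three conditions give, respectively, $a_\varepsilon\geq\sum_i|u_{\varepsilon i}|$, $\sum_\varepsilon a_\varepsilon\leq\beta$, and $\sum_\varepsilon u_{\varepsilon i}\varepsilon_i=\rho$ for every $i$.\qed

\noindent{\bf Proof of Theorem \ref{th:low}.} Below, equalities stand for pairs of inequalities, and all stages not mentioned are empty. Both systems fit into $2r\nu$ stages.

{\bf A. Case of $\gamma=1$.} Signs $\zeta_1,...,\zeta_{r+1}$ are revealed at the stages $1,\nu+1,...,r\nu+1$. At the last of these stages we must choose $x_\varepsilon\geq0$, $\varepsilon\in\{\pm1\}^{r+1}$, with
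$$
\sum_\varepsilon x_\varepsilon\leq1,\qquad\sum_\varepsilon x_\varepsilon\,\varepsilon=\zeta.
$$
The system is solvable, has memory 1 (hence also memory $\mu$), and has width $r$. No $\nu$ consecutive stages contain two signs, so a CDDR of depth $\nu$ is affine in $\zeta$. Lemma \ref{lem:cube}, applied to (\ref{shrunk}), gives $(r+1)\rho\leq1$.

{\bf B. Case of $\gamma\geq2$.} Here $\gamma L\leq\mu-1$. At stage $\mu$ a pair $(i,j)\in\{1,...,r\}\times\{1,...,\gamma\}$ is revealed; let $\iota_{ij}$ be the indicator of this pair. For every $j\leq\gamma$, a sign $\zeta_j$ is revealed at stage $1+(j-1)L<\mu$. A second sign $\zeta_j'$ is revealed $\nu$ stages later, at stage $\mu+jL$. At the latter stage, for every $i\leq r$, we must choose $x^{ij}_\varepsilon\geq0$, $\varepsilon\in\{\pm1\}^2$, with
$$
\sum_\varepsilon x^{ij}_\varepsilon\leq\iota_{ij},\qquad\sum_\varepsilon x^{ij}_\varepsilon\,\varepsilon=(\iota_{ij}\zeta_j,\ \iota_{ij}\zeta_j').
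$$
This system is solvable.

We include the terms $\iota_{ij}\zeta_j$ in $\beta_{\mu+(j-1)L}$, and the terms $\iota_{ij}$ and $\iota_{ij}\zeta'_j$ in $\beta_{\mu+jL}$. Then {\bf A.3} holds, since $jL\leq\mu-1$. For $\mu+(j-1)L\leq t<\mu+jL$, the space $S_t$ is generated by the $r$ terms $\iota_{ij}\zeta_j$, $i\leq r$. For all other $t$ it is trivial. So the width is $r$.

Let a CDDR of depth $\nu$ satisfy (\ref{shrunk}). Let $m_{ij}$ be the entry of $\bar b$ in the row with right-hand side $\iota_{ij}$. These entries sum to 1, so $m_{ij}\leq1/(\gamma r)$ for some pair $(i,j)$. Let this pair be revealed, and freeze all signs except $\zeta_j,\zeta_j'$. The rule is affine in these two signs, so Lemma \ref{lem:cube} gives
$$
2\rho\leq\rho+(1-\rho)m_{ij}.
$$
Hence $1/\rho\geq1+\gamma r$.\qed

\subsection{Modifications}\label{sec:mod}
In Theorem \ref{th:up} we do not get to choose the center. When the uncertainty is roughly symmetric about a nominal right-hand side, that right-hand side can serve as the center.

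\begin{corollary}\label{cor:center}
Under the premise of Theorem \ref{th:up}, let $b^0\in\cB$ and $\varsigma>0$ be such that $b^0-\varsigma(\cB-b^0)\subset\cB$. Then some CDDR of depth $\nu$ satisfies {\rm(\ref{shrunk})} with center $b^0$ and $1/\rho=1+(1+1/\varsigma)\Theta$.
\end{corollary}
{\bf Proof.} Let $\widehat x,\bar b$ satisfy (\ref{main}), and let $b'=b^0-\varsigma(\bar b-b^0)\in\cB$. Averaging a feasible policy over trajectories gives a vector $x'$ with $Ax'\leq b'$. The required rule is $\rho[\widehat x+(\Theta/\varsigma)x']$.\qed

Next, consider minimizing the worst-case cost $\max_\xi c^Tx(\xi)$ subject to (\ref{sys}). Let ${\rm Opt}$ and ${\rm Opt}_\nu$ be the optimal values over all policies and over CDDRs of depth $\nu$. In two cases no shrinking is needed.

\begin{corollary}\label{cor:cost}
Let {\bf A.1-4} hold, let ${\rm Opt}$ be finite, and let $\Theta^+$ be $\Theta$ with $r+1$ in place of $r$.
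\begin{enumerate}
\item[{\rm(i)}] If $b(\xi)\leq0$ for all $\xi$ (covering of nonnegative demands), then ${\rm Opt}_\nu\leq(1+\Theta^+){\rm Opt}$.
\item[{\rm(ii)}] If $\cB=-\cB$, then ${\rm Opt}_\nu\leq(1+2\Theta^+){\rm Opt}$.
\end{enumerate}
\end{corollary}
{\bf Proof.} Add the row $c^Tx\leq{\rm Opt}$ to the last stage. The new system is solvable and has width at most $r+1$. Theorem \ref{th:up} gives a CDDR with
$$
A\widehat x(\xi)\leq b(\xi)+\Theta^+\bar b,\qquad c^T\widehat x(\xi)\leq(1+\Theta^+){\rm Opt}.
$$
In case (i) we have $\bar b\leq0$, so $\widehat x$ is feasible. In case (ii), averaging an optimal policy gives $x'$ with $Ax'\leq-\bar b$ and $c^Tx'\leq{\rm Opt}$. Then $\widehat x+\Theta^+x'$ is feasible and has the required cost.\qed

For fixed width and memory, the ratio in (i) is polylogarithmic in $N$. It should be compared with the ratio of order $\sqrt N$ in \cite{tws}, keeping in mind that the latter does not require {\bf A.1}.

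\section{Conservatism of affine rules under polytopic uncertainty}\label{sec:poly}
\subsection{The problem}
We now keep the structure {\bf A.2} of the matrix $A$ and assume that
\begin{enumerate}
\item[{\bf B.1.}] The trajectory $\zeta$ runs through $\Delta_1\times...\times\Delta_N$, where $\Delta_t\subset\bR^k$ are polytopes and $k\geq1$.
\item[{\bf B.2.}] $b(\zeta)=b^0+\sum_tC_t\zeta_t$, where $C_t$ vanishes in the rows of stages preceding $t$.
\item[{\bf B.3.}] The system restricted to the vertices of the polytopes has width at most $r$.
\end{enumerate}

\begin{theorem}\label{th:aff}
Let {\bf B.1-3} hold, and let some policy satisfy $Ax(\zeta)\leq b(\zeta)$ on $\Delta_1\times...\times\Delta_N$. Then there are points $\bar\zeta_t\in\Delta_t$ and an affine policy which satisfies these constraints on the product of the polytopes $\bar\zeta_t+\rho(\Delta_t-\bar\zeta_t)$, where
$$
1/\rho\leq O(1)(r+k)\ln^6(3(r+k)N).
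$$
For $N>r$ there are instances in which $1/\rho$ cannot be less than $\max\{r+1,k\}$.
\end{theorem}

\subsection{Processing the problem}
Restrict the disturbances to the vertices. Before each stage $t$, insert an auxiliary stage with no rows and no decisions, and let $\zeta_t$ be revealed there. The original stages now carry no uncertainty. The new system has $2N$ stages, memory 1, and width at most $r+k$.

Apply the construction of Proposition \ref{pr:rule} with $\mu=\nu=1$. Each $x^\circ_\tau$ depends only on the disturbance of its own stage, so $x^\circ$ is constant. At the original stages $\bar e_j=0$. At the auxiliary stage preceding $t$ we have $\bar e_j=-C_t(\zeta_t-\zeta_t^1)$, where $\zeta_t^1$ is the first vertex of $\Delta_t$. The corrections are linear in $\bar e_j$, so $\widetilde x$ is affine in $\zeta$.

This holds for every scaling of the rows. The proof of Theorem \ref{th:up} therefore goes through with $\cV$ defined by affine policies. By {\bf B.2}, the center is $\bar b=b(\bar\zeta)$ with $\bar\zeta_t\in\Delta_t$, and the right-hand side of (\ref{shrunk}) is $b(\bar\zeta+\rho(\zeta-\bar\zeta))$. An affine policy which is feasible at the vertices is feasible on their convex hull. Changing variables from $\zeta_t$ to $\bar\zeta_t+\rho(\zeta_t-\bar\zeta_t)$ proves the first claim of Theorem \ref{th:aff}.

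For the second claim we use system A of Section \ref{sec:low}, either with $r+1$ signs revealed at consecutive stages, or with $k$ signs revealed together at a single stage.\qed

\section{An application to hydro-thermal production planning}\label{sec:appl}
Consider the planning model of \cite[Section 4]{gjn}, with $K$ reservoirs and autoregressive inflows of order at most $p$ driven by discrete noises. Add to it a bound on the total production cost, to be met on every trajectory.

Past decisions affect future constraints through the $K$ reservoir levels and the cumulated cost. Past noises affect them through the last $p$ inflow vectors. Thus $\mu=1$, and we can take $r=K(p+1)+1$. By Theorem \ref{th:up}, if any policy can operate the system within the budget, then a CDDR of depth 1 can do so after the noises are shrunk, towards suitable centers, by the factor $O(1)r\ln^6(3rN)$. This holds for any number of noise scenarios, and Relatively Complete Recourse is not needed.

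Our guarantees concern feasibility and worst-case cost. They do not extend to an expected linear cost under hard constraints. To see this, let $n$ independent uniform signs $\zeta_i$ be revealed $\nu$ stages apart, and let the only decision, made at the end, satisfy $x\geq|\sum_i\zeta_i|$. The width is 1, and the optimal expected value of $x$ is at most $\sqrt n$. A CDDR of depth $\nu$ has the form $x=a+\sum_iu_i\zeta_i$. If it is feasible for the shrunk system, then
$$
2\bE x=2a\geq\sum_i\left(|\rho-u_i|+|\rho+u_i|\right)\geq2\rho n.
$$
So matching the optimal expected cost requires $1/\rho\geq\sqrt n$.

Theorems \ref{th:up} and \ref{th:low} describe the worst case, and on a particular instance additional depth may well be useful. We have not tried to optimize the power of the logarithm. We do not know whether the dependence on $N$ can be removed from Theorem \ref{th:up} while keeping the bound nearly linear in $r$.

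\end{document}
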